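# WHICH SOLUTIONS SURVIVE GRADUAL WITHDRAWAL? THRESHOLDS FOR RANDOM POLYNOMIAL BACKBONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradual withdrawal trains a prompt while a fine-tuned backbone is moved back to its pretrained weights. Its existing analysis assumes a branch of solutions along the whole path. However, real solutions can vanish as the weights move. We determine when branches exist in a standard random model, where the $n$ training residuals are independent Gaussian homogeneous polynomials of fixed degree $p\ge2$ and the prompt lies on a sphere of dimension $n+k$. The critical number of spare parameters is
$$k_*=\sqrt{2n\log_3p}.$$
For $k\ge(1+\varepsilon)k_*$, with high probability, every solution of the fine-tuned system continues to a solution of the pretrained system, and the pretrained solution set is connected. For $p\ge7$ this threshold is sharp: when $1\le k\le(1-\varepsilon)k_*$, the solution set has exponentially many components, and exponentially many fine-tuned components vanish almost at once. A typical solution needs far less room. For every $p\ge2$ and $k\ge\log^3n$, with high probability, the prompt used for fine-tuning has a complete branch, and one component carries almost all of the Gibbs mass. These results concern exact fitting in the Gaussian model.

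## 1 INTRODUCTION

Prompt tuning adapts a frozen network through a small number of trainable inputs (Jia et al., 2022). Anonymous (2026) reports large gains from changing how those inputs are trained. The backbone is first fine-tuned, and the update is then withdrawn slowly while the prompt compensates. The proposed explanation is that the prompt follows a branch of minimizers, which is assumed to have a positive definite Hessian throughout.

However, the existence of a branch is a global question that local tracking cannot answer. Two real solutions can collide and disappear. Spare parameters turn isolated solutions into manifolds, but a whole component of such a manifold can still shrink to a point. A prompt on that component cannot continue at zero loss, however slowly the backbone moves. This leads to our question: *How many spare parameters does a solution need to survive withdrawal?*

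We study it for Gaussian polynomial systems, the standard random model of nonlinear equations. The answer depends on whether one asks about every solution or a typical one. The situation resembles a random graph, where a giant component appears long before the last isolated piece is absorbed.

We make three contributions. First, we prove that $(1+\varepsilon)k_*$ spare parameters remove every dead end and make the solution set connected. Sufficiently slow gradient flow then completes withdrawal from almost every fine-tuned solution. Second, for $p\ge7$, we prove that $k_*$ is the exact threshold for both survival and connectivity. Third, we show that $\log^3n$ spare parameters already give the initial prompt a complete branch and give the solution set a giant component.

## 2 RELATED WORK

**Training Paths.** The analyses of withdrawal by Anonymous (2026) and of annealed priors by Yang et al. (2026) are conditional on a trackable branch. Graduated optimization makes a related assumption about successive minimizers (Hazan et al., 2016). Our path is a Newton homotopy in the sense of Smale (1976). Its real solution set can be disconnected even in two variables (Buettner et al., 2026).

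**Random Equations.** Over the complex numbers, generic paths avoid singular systems, and continuation from a planted solution is efficient (Beltrán & Pardo, 2009). Over the reals, solutions exist with high probability for all $k\ge0$ (Subag, 2023). The closest work is Montanari & Subag (2024), who find one solution efficiently when $k$ is a large multiple of $\sqrt{n\log n}$. They use the fact that a random Hessian is rarely definite on a large kernel, and so do we. Their results do not address branches or connectivity. Our construction also borrows orthogonal increments from Subag (2021) and Montanari & Subag (2023), and the regularized step from Marquardt (1963).

**Topology of Solution Sets.** Gayet & Welschinger (2014; 2015) relate Betti numbers to pencils and signatures of random matrices, in fixed dimension and growing degree. Nazarov & Sodin (2009) produce small components through local barriers. We use both ideas with fixed degree and growing codimension. Lerario & Lundberg (2016) treat a fixed number of quadrics. Kent-Dobias (2025) studies the Euler characteristic for proportionally many equations with methods from physics. We know of no earlier sharp connectivity threshold for this model.

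## 3 PRELIMINARIES

**Model and path.** Put $d=n+k$. A prompt is a point $z\in S^d\subset\mathbb R^{d+1}$. The pretrained residuals are
$$F_i(z)=\langle\theta_i,z^{\otimes p}\rangle,\qquad i=1,\dots,n,$$
where the $\theta_i$ are independent standard Gaussian symmetric tensors. Thus $\mathbb EF_i(z)F_i(z')=\langle z,z'\rangle^p$, which is the *Kostlan law*. The loss is $\frac12|F(z)|^2$, and $Z(F)$ is the set of zeros on the sphere.

Fix an initial prompt $z_0$ and let $y=F(z_0)$. Gradient flow on the weights, with the prompt held at $z_0$, converges to the fine-tuned system $G=F-y\langle z_0,\cdot\rangle^p$. This system is independent of $y$ and has the law of $F$ conditioned to vanish at $z_0$. Withdrawing a fraction $s$ of the update gives
$$F_s=G+s\,y\,\langle z_0,\cdot\rangle^p,\qquad F_0=G,\quad F_1=F.\tag{1}$$
A *branch* is a continuous curve $z(s)\in Z(F_s)$ starting at $s=0$. It is *complete* if it reaches $s=1$.

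**Mass of solutions.** Let $J$ denote the Jacobian along the sphere. Write $\mu$ for the volume measure on $Z(F)$ divided by $\sqrt{\det JJ^\top}$. After normalization, this is the zero-temperature limit of the Gibbs measure of the loss. For $\varphi\ge0$, the Kac–Rice formula gives
$$\mathbb E\int\varphi(z,F)\,d\mu=\int\operatorname{dens}_{F(z)}(0)\,\mathbb E[\varphi(z,F)\mid F(z)=0]\,dz.\tag{2}$$
We also use its versions for pairs and for isolated zeros (Azaïs & Wschebor, 2009, Chapter 6).

**Cited estimates.** Besides standard Gaussian concentration and matrix norm bounds, we use three facts.

**(F1)** For a $j\times j$ GOE matrix, the probability of being positive definite and the probability of having at most one negative eigenvalue are both $3^{-(1+o(1))j^2/4}$. The constant is due to Dean & Majumdar (2006). For the rigorous asymptotics, see Ben Arous & Guionnet (1997) and Borot & Guionnet (2013).

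**(F2)** If $Y,Y'$ are jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho\le1$, then $\Pr(Y\in A,Y'\in A')\le[\Pr(Y\in A)\Pr(Y'\in A')]^{1/(1+\rho)}$ (Nelson, 1973).

**(F3)** Write $\tau_1\le\tau_2\le\cdots$ for singular values. For a standard Gaussian $n\times n$ matrix and $j\le n/2$, we have $cj/\sqrt n\le\tau_j\le Cj/\sqrt n$ except with probability $Ce^{-cj^2}$ (Szarek, 1991).

Throughout, $p$ is fixed and $n$ is large. The positive constants $c,C$ do not depend on $n$ or $k$.

## 4 MAIN RESULTS

### 4.1 WHEN EVERY SOLUTION SURVIVES

**Theorem 1 (sharp threshold).** Fix $p\ge2$ and $\varepsilon\in(0,1)$, and let $k_*=\sqrt{2n\log_3p}$.

**(a)** If $k\ge(1+\varepsilon)k_*$, the following hold with probability at least $1-e^{-cn}$.

1. Every point of $Z(G)$ starts a complete branch.
2. The set $Z(F)$ is nonempty and connected.
3. For almost every starting point in $Z(G)$ and all sufficiently large $T$, gradient flow on $\frac12|F_{t/T}|^2$ for $0\le t\le T$, followed by gradient flow on $\frac12|F|^2$, converges to a zero of $F$.

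**(b)** If $p\ge7$ and $1\le k\le(1-\varepsilon)k_*$, the following hold with probability tending to one.

1. The set $Z(G)$ has at least $e^{cn}$ components from which no branch reaches $s=n^{-p}$.
2. The set $Z(F)$ has at least $e^{cn}$ components.

The threshold balances two quantities. Up to lower-order factors, the path meets $p^{n/2}$ singular solutions. At each one, the local change in topology is governed by a random quadratic form in $k+1$ variables. A component vanishes only if that form is definite, which has probability about $3^{-k^2/4}$. Appendix A turns this count into part (a). Appendix B shows that the rare vanishing components actually occur.

### 4.2 WHEN A TYPICAL SOLUTION SURVIVES

**Theorem 2 (polylogarithmic surplus).** Fix $p\ge2$ and let $k\ge\log^3n$.

**(a)** With probability at least $1-\exp(-\log^2n)$, the initial prompt $z_0$ starts a complete branch.

**(b)** With probability tending to one, one component of $Z(F)$ carries at least a fraction $1-\exp(-\frac12\log^2n)$ of the mass $\mu$.

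Theorem 1(b) rules out proving this by excluding all dead ends. We instead construct a stable map from starting points to approximate solutions. The map takes $O(\log n)$ steps and gives up one direction at each step. It alternates between correcting the residual and moving in the kernel of the Jacobian. The kernel move refreshes the Jacobian, so that the next correction can remove more of what remains. Failure is rare enough that the map can be applied along an entire path. Appendix C gives the proof.

## 5 CONCLUSION

For Gaussian polynomial backbones, the existence of a withdrawal branch can be proved. Polylogarithmically many spare parameters suffice for the initial prompt. Survival of every solution holds above $\sqrt{2n\log_3p}$, and for $p\ge7$ it fails below this value.

The results do not cover transformers or test error, and they do not separate withdrawal from direct training. Theorem 1(a) gives no bound on $T$, and gradient flow need not follow the branch of Theorem 2. We leave open the converse for $2\le p\le6$ and the smallest surplus that suffices in Theorem 2.

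# TECHNICAL APPENDICES

## A ABOVE THE THRESHOLD

We consider two families $H_t$ of $m$ equations on $S^d$. The first is the path (1), with $m=n$. The second is the pencil
$$H_t=(f_1,\dots,f_{m-1},\ f_m\cos t+f_{m+1}\sin t),\qquad t\in[0,\pi],\tag{3}$$
where the $f_i$ are independent Kostlan polynomials. Put $j=d-m$ and $\mathcal W=\{(t,z):H_t(z)=0\}$.

**Lemma A (extreme critical points).** Let $j\ge3$. Almost surely, $\mathcal W$ is a compact manifold with boundary, and $t$ is a Morse function on it with no critical point on the boundary. As $j\to\infty$, the expected number of critical points of index $0$, $1$, $j$ or $j+1$ is at most
$$p^{m/2}\,d^{Cj}\,3^{-(1+o(1))j^2/4}.$$

*Proof.* Singular solutions are the zeros of
$$\Psi(t,z,u)=(H_t(z),J^\top u),\qquad u\in S^{m-1}.$$
This Gaussian field has a locally bounded density, except at $(0,\pm z_0)$ in the family (1), where $J$ almost surely has full rank. By Bulinskaya's lemma, its zeros are almost surely nondegenerate and avoid the endpoints in $t$.

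At a zero, $J$ therefore has rank $m-1$. Let $V=\ker J$, let $Q=u\cdot D^2H_t(z)|_V$, and let $J_u$ be $J$ followed by projection onto $u^\perp$. Order the variables as $t,V^\perp,V,u^\perp$. Order the outputs as the $u$ and $u^\perp$ parts of $H_t$, then the $V$ and $V^\perp$ parts of $J^\top u$. The derivative is then block triangular, and
$$|\det D\Psi|=|u\cdot\dot H_t|\,\det(J_uJ_u^\top)\,|\det Q|.\tag{4}$$
Hence $\mathcal W$ is smooth, and $t$ has the nondegenerate Hessian $-Q/(u\cdot\dot H_t)$.

At a fixed time, the equations are independent with covariance
$$\langle z,z'\rangle^p-b\langle z,z_0\rangle^p\langle z',z_0\rangle^p$$
for some $b\in[0,1]$. Let $\phi$ be the angle between $z$ and $z_0$. An equation $f$ has variance at least $\sin^2\phi$ at $z$. Given $f(z)$, its partial derivatives are independent with variance $p$, except for the one toward $z_0$, whose variance is $pv$ with $v\le1$.

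The value $v$ is smallest at $b=1$. To compute it there, expand a Kostlan polynomial on the plane of $z,z_0$ in independent standard coefficients $a_i$. Then $f(z)=a_0$, the derivative is $\sqrt p\,a_1$, and $f(z_0)=\sum_ia_ib_i$, where the $b_i^2$ are the $\mathrm{Binomial}(p,\sin^2\phi)$ weights. Thus
$$v\ge\frac{\sum_{i\ge2}b_i^2}{\sum_{i\ge1}b_i^2}\ge\sin^4\phi.$$
The density of $\Psi$ at zero is therefore at most $(2\pi)^{-(m+d)/2}p^{-d/2}\sin^{-m-2}\phi$. Since $j\ge3$, the last factor has integral at most $\pi\operatorname{vol}(S^{d-1})$ over $S^d$.

Now condition on $\Psi=0$. Cauchy–Binet gives $\mathbb E\det(J_uJ_u^\top)\le p^{m-1}d!/(j+1)!$. The pair $(u\cdot H_t,u\cdot\dot H_t)$ is independent of $J_u$. Given $J_u$, the entries of $Q$ and the scalar $u\cdot\dot H_t$ are centered Gaussians of bounded variance. Consequently, $|u\cdot\dot H_t||\det Q|$ has $L^j$ norm at most $(Cj)^{Cj}$.

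On a $j$-dimensional subspace of $V\cap z_0^\perp$, the form $Q$ is exactly a scaled GOE matrix. Indeed, it uses only monomials of degree two in the directions orthogonal to $z,z_0$, and neither $b$ nor the conditioning affects these. At the four listed indices, this matrix or its negative has at most one negative eigenvalue. Hölder's inequality and (F1) bound the corresponding expectation of $|u\cdot\dot H_t||\det Q|$ by $3^{-(1+o(1))j^2/4}$.

Finally, Stirling's formula gives $\operatorname{vol}(S^{a-1})(2\pi)^{-a/2}\le Ca^C/\sqrt{a!}$. Applying this with $a=m$ and $a=d$, the remaining factors in the Kac–Rice integral total at most
$$d^Cp^{m-d/2}\sqrt{d!/m!}\le d^{Cj}p^{m/2}.\qquad\square$$

**Proof of Theorem 1(a).** Let $f_1,\dots,f_n$ be the equations of $F$, and add two independent ones. Apply Lemma A to (1), and to (3) for $1\le m\le n+1$. In each case $j\ge k-1$ and $d=O(j^2)$, so the bound is at most $e^{-cj^2}$. With probability $1-e^{-cn}$, none of these families has an extreme critical point.

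*Branches.* Follow the gradient line of $t$ on $\mathcal W$, parametrized by $t$. If it stops early, it converges to a critical point. That point is not a local maximum, so a Morse chart supplies a curve that leaves it with increasing $t$. There are finitely many critical points, so repeating this reaches the final time. The same argument works backward in time.

*Connectivity.* Write $Z_m=Z(f_1,\dots,f_m)$ and $Z_0=S^d$. Every point of $Z_{m-1}$ lies on some member of the pencil (3). Following it back to $t=0$ shows inductively that $Z_m\ne\emptyset$ for $m\le n+1$.

Suppose that $m\le n$ and $Z_{m-1}$ is connected. Starting from either end, $\mathcal W$ is built by attaching handles of index at least two. Each component of $\mathcal W$ therefore meets each end in exactly one component of $Z_m$.

Choose $z_*\in Z_{m+1}$, and let $\mathcal W_*$ be the component containing $[0,\pi]\times\{z_*\}$. At both ends it meets the component of $Z_m$ containing $z_*$. A fibre of the projection $\mathcal W\to Z_{m-1}$ consists of one interior time, the two endpoints, or all times. Hence $\mathcal W_*$ is a union of fibres. The images of $\mathcal W_*$ and its complement are then disjoint closed sets covering $Z_{m-1}$. The complement must be empty, so $Z_m$ is connected.

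*Gradient flow.* On the path (1), gradient lines of $s$ solve $z'=-J^+\dot F_s$, where $J^+$ is the pseudoinverse. Since there are no local maxima, the lines that converge to critical points start in a null subset of $Z(G)$. Fix any other line. In a tube around it, $\tau_1(J)$ is bounded below.

In the time $s=t/T$, the training flow and its residual $r=F_s(z)$ satisfy
$$z'=-TJ^\top r,\qquad r'=-TJJ^\top r+\dot F_s.$$
Inside the tube, $r=O(1/T)$ and $z'=O(1)$. Also $z'=J^+(r'-\dot F_s)$, so integration by parts gives
$$z(s)=z(0)-\int_0^sJ^+\dot F+O(1/T).$$
Grönwall's inequality keeps the flow within $O(1/T)$ of the chosen line. It ends near a regular zero of $F$, and the final phase converges exponentially. □

## B BELOW THE THRESHOLD

Assume the hypotheses of Theorem 1(b). We give the proof for $G$. Omitting the conditioning at $z_0$ gives the component count for $F$.

Condition on $y$, assume $|y|\ge1$, and put $e=y/|y|$ and $M=n^p$. With probability tending to one, the derivatives of $G$ up to order three are bounded by $M$ on the ball of radius two. Let
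$$\mathcal B=\{z\in S^d:\ d^{-1/2}\le\langle z,z_0\rangle\le2d^{-1/2}\}.$$
This band has normalized volume bounded below.

At a point $z$, let $u$ be the left singular vector for $\tau_1(J)$, signed so that $\langle u,e\rangle\ge0$. Let $V$ be spanned by $\ker J$ and the corresponding right singular vector, and let $Q=u\cdot D^2G(z)$. Define the event
$$A_z=\{\tau_1\le M^{-7},\quad\tau_2\ge M^{-1},\quad\langle u,e\rangle\ge M^{-1},\quad Q|_V\succeq M^{-1}I\}.$$
It depends only on the parts of $w\mapsto G(z+w)$, $w\perp z$, of degrees one and two.

**Lemma B1 (a vanishing component).** Suppose the derivative bounds hold, $z\in Z(G)\cap\mathcal B$, and $A_z$ occurs. Then the component of $z$ has diameter at most $8M^{-6}$, and no branch from it reaches $s=1/M$.

*Proof.* Suppose $F_s(z+w)=0$, with $w\perp z$ and $|w|\le M^{-5}$. Then $G(z+w)=-\vartheta e$, where $\vartheta=s|y|\langle z+w,z_0\rangle^p\ge s/M$.

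Let $w_\perp$ be the part of $w$ orthogonal to $V$. Projecting the equation onto $u^\perp$ gives $|w_\perp|\le M(\vartheta+M|w|^2)$. Moreover, $Q(w,w)\ge|w|^2/M-4M|w||w_\perp|$. The $u$ component of the equation therefore gives
$$0\ge\frac{\vartheta}{M}-M^{-7}|w|+\frac{|w|^2}{2M}-2M^2|w|\vartheta-3M^3|w|^3
\ge\frac{\vartheta}{2M}+\frac{|w|^2}{4M}-M^{-7}|w|.$$
Thus $|w|\le4M^{-6}$ and $s\le8M^{-11}$. In particular, no continuous curve of solutions can reach $|w|=M^{-5}$. □

Let $P$ be the probability of $A_z$ under the unconditioned Kostlan law. Put
$$X=\mu\{z\in Z(G)\cap\mathcal B:A_z\},\qquad X_0=(2\pi)^{-n/2}\operatorname{vol}(\mathcal B)\,P.$$

**Lemma B2 (first moment).** We have $P=3^{-k^2/4}e^{o(n)}$ and $\mathbb EX\ge(1-o(1))X_0$.

*Proof.* With probability at least $1/2$, the first $n-1$ rows of $J$ have least singular value at least $1/M$. Given those rows, the last row lies within $M^{-7}$ of their span with probability $e^{-O(k\log n)}$. Together these events imply both singular value conditions. Up to sign, $u$ is uniform and independent of the singular values, so its condition costs a factor $1-o(1)$.

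Given $J$, the form $Q|_V$ is a scaled GOE matrix. Translation by $I/M$ changes its density by a factor $1+o(1)$ on $\{|\operatorname{tr}|\le n\}$. The complement of that set has probability at most $e^{-cn^{3/2}}$. Now (F1) gives the formula for $P$.

Conditioning on $F(z_0)=0$ multiplies the density of the value and first two derivatives at $z$ by at least $e^{-|a|^2}$, where $a$ is the conditional mean of $F(z_0)$ given these data. Given $F(z)=0$, the entries of $a$ are independent centered Gaussians of variance $O(d^{2-p})$. Hence $|a|^2\le1/n$ outside an event of probability $o(P)$. Apply (2). □

**Lemma B3 (second moment).** We have $\mathbb EX^2\le(1+o(1))X_0^2$. For a small fixed $\eta>0$, pairs with $|\langle z,z'\rangle|\ge1-\eta$ contribute at most $e^{-cn}X_0^2$.

*Proof.* For uniform $z,z'\in\mathcal B$, the overlap $q=\langle z,z'\rangle$ has density at most $C\sqrt d\,(1-q^2)^{(d-2)/2}$. The density of $(G(z),G(z'))$ at zero is $(2\pi)^{-n}[(1-q^{2p})(1-\nu)]^{-n/2}$, where
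$$\nu=\frac{(a+a')^2}{2(1+q^p)}+\frac{(a-a')^2}{2(1-q^p)},\qquad a=\langle z,z_0\rangle^p,\quad a'=\langle z',z_0\rangle^p.$$
Here $\nu=O(d^{1-p})$. For $q\ge0$, this follows from $|a-a'|\le Cd^{(1-p)/2}|z-z'|$. For $q<0$, it follows from $|z+z'|^2\ge4/d$.

Write $S(q)=\sum_{i<p}q^{2i}$, and let $P_2(q)$ bound the probability of $A_z\cap A_{z'}$ given that both points are zeros. The contribution of overlap $q$ to $\mathbb EX^2/X_0^2$ is at most
$$C\sqrt d\,(1-q^2)^{(k-2)/2}\,S(q)^{-n/2}\,\frac{P_2(q)}{P^2}\,dq.\tag{5}$$

*Large and intermediate overlaps.* We claim that, uniformly,
$$P_2(q)\le Pe^{o(n)}\ \text{ for }|q|<1,\qquad P_2(q)\le P^2e^{o(n)}\ \text{ for }|q|\le1-\eta.\tag{6}$$
Both bounds are trivial if $k=o(\sqrt n)$. By passing to subsequences, assume $k\asymp\sqrt n$.

Let $E=\operatorname{span}(z,z',z_0)$, and split each polynomial by its degree in $E^\perp$. These parts are independent. The conditioning affects only degree zero, and the Jacobians involve only degrees zero and one.

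Let $N,N'$ be the Jacobians on $E^\perp$, divided by $\sqrt p$. They are standard Gaussian matrices with entrywise correlation $q^{p-1}$. Their kernels $U,U'$ have dimension $k-2$. Given the parts of degree at most one, $Q|_{E^\perp}$ and $Q'|_{E^\perp}$ are scaled GOE matrices with correlation $q^{p-2}\langle u,u'\rangle$. The event $A_z$ forces $Q|_U\succ0$, so (F1) proves the first bound.

For the second bound, fix a small $\zeta>0$ and put $\delta=\eta\zeta^2/36$. Let $N_1$ be the restriction of $N'$ to $E^\perp\cap U^\perp$, and let $L$ be spanned by its lowest $\lfloor\delta n\rfloor$ left singular vectors. Since $N_1N_1^\top\preceq N'N'^\top$, the quarter-circle law and Gaussian concentration give
$$|N_1^\top v|\le3\delta\sqrt n\,|v|\qquad(v\in L),$$
except with probability $e^{-cn^2}$.

Given $N$ and $N_1$, we have $N'|_U=\sqrt{1-q^{2p-2}}\,\Gamma$ with $\Gamma$ standard Gaussian. All singular values of $\Gamma^\top:L\to U$ exceed $0.9\sqrt{\delta n}$ with probability at least $1/2$. A matrix with $\zeta k$ singular values below $\frac12\sqrt{\delta n}$ is at Frobenius distance at least $c\sqrt{kn}$ from that set. Such matrices therefore have probability at most $e^{-ckn}$.

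Let $U_0\subset U$ be spanned by the singular directions with singular value at least $\frac12\sqrt{\delta n}$. Each unit $x\in U_0$ satisfies $N'^\top v=x+N_1^\top v$ for some $v\in L$ with $|v|\le2/\sqrt{\eta\delta n}$. Since $N'^\top v\perp U'$, the projection of $x$ onto $U'$ has length at most $6\sqrt{\delta/\eta}=\zeta$.

The standardized forms $Q|_{U_0}$ and $Q'|_{U'}$ thus have cross-covariance of norm at most $\zeta^2$. By (F1) and (F2),
$$P_2(q)\le3^{-(2-O(\zeta))k^2/4}e^{o(n)}+e^{-ckn}.$$
Letting $\zeta\to0$ proves (6).

Now $S(\pm1)=p$ and $P\ge p^{-(1-\varepsilon)^2n/2}e^{-o(n)}$. For small $\eta$, the integral of (5) over $|q|\ge1-\eta$ is therefore exponentially small. Its endpoint singularity is integrable because $k\ge1$. The integral over $\eta\le|q|\le1-\eta$ is also exponentially small, since $S(q)\ge1+\eta^2$ there.

*Small overlaps.* The value and first two derivatives at $z$ record the projection $\Pi_z\theta_i$ onto tensors with $z$ in at least $p-2$ slots. Expand $\Pi_z$ as a sum of tensor products of $zz^\top$ and $I-zz^\top$. Two sets of $p-2$ slots share at least $p-4$ slots, so
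$$\|\Pi_z\Pi_{z'}\|\le C|q|^{p-4}\le C|q|^3.$$
Similarly, $|\Pi_zz_0^{\otimes p}|\le Cd^{-5/2}$.

Under the unconditioned law, condition on the parts of degrees one and two at $z$ and $z'$. The three values of an equation at $z,z',z_0$ then have covariance $I+O(|q|^3+d^{-5/2})$. Bounding their density by its maximum shows that the pair integrand for $G$ is at most
$$(2\pi)^{-n}e^{Cn|q|^3+o(1)}\Pr(A_z\cap A_{z'}),$$
where the probability is unconditioned. By (F2) and $P\ge e^{-Cn}$, this probability is at most $P^2e^{Cn|q|^3}$. For small $\eta$, the overlap density dominates these factors. Dominated convergence in the variable $q\sqrt d$ bounds the contribution of $|q|\le\eta$ by $(1+o(1))X_0^2$. □

**Proof of Theorem 1(b).** Lemmas B2 and B3 imply $X/X_0\to1$ in probability. Write $X=\sum_iX_i$ according to components. Each contributing component is small by Lemma B1, so $\sum_iX_i^2$ counts only pairs with overlap at least $1-\eta$. Markov's inequality gives $\sum_iX_i^2\le e^{-cn}X_0^2$ with high probability. By Cauchy–Schwarz, the number of contributing components is at least $X^2/\sum_iX_i^2$. Lemma B1 applies to each of them. □

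## C BRANCHES WITH POLYLOGARITHMIC SURPLUS

Put $\ell=\lceil\log^{5/2}n\rceil$. Fix a plane $E$ and a subspace $\mathcal U\perp E$ of dimension $n+\lceil\log^3n\rceil-1$, and work on the sphere of $E\oplus\mathcal U$.

An *admissible input* is a fixed unit vector $z\in E$ together with a centered Gaussian system $H$. The terms of $H$ of positive degree in $\mathcal U$ have the Kostlan law. The restriction $H|_E$ is independent of them and has covariance at most the Kostlan covariance.

**Proposition C (stable correction).** For every fixed $A\ge2$, there is a randomized map $(H,z)\mapsto\hat z$. For each admissible input, its run is *good* with probability at least $1-e^{-c\ell}$, and good runs have these properties.

1. The coefficient norm of $H$ is at most $n^p$, $|H(\hat z)|\le n^{C-A}$, and $\tau_1(DH(\hat z))\ge1/n$.
2. If $H(z)=0$, then $|\hat z-z|\le n^{C-A}$.
3. Two good runs with the same auxiliary randomness, whose inputs differ by $\Delta$, have outputs differing by at most $\exp(C_A\log^2n)\Delta$.

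The constant $C$ does not depend on $A$.

We prove this in Sections C.1–C.3. A run is good if the coefficient bound and all the probabilistic estimates below hold.

### C.1 FRESH DIRECTIONS

The state consists of a unit vector $z$ and a subspace $W\perp z$. Initially $W\subset\mathcal U$ has dimension $n+\ell$, and the rest of $\mathcal U$ is held in reserve. Write
$$r=H(z)/\sqrt p,\qquad J=DH(z)|_W/\sqrt p.$$
A step $\delta\in W$, with $0<h=|\delta|^2\le1$, replaces the state by $z'=(z+\delta)/\sqrt{1+h}$ and $W'=W\cap\delta^\perp$.

Given all previous values and Jacobians, the terms of degree at least two in $w\mapsto H(z+w)$, $w\in W$, retain their Kostlan law. To check this inductively, evaluate those terms at $\delta+w$ with $w\in W'$. Their covariance becomes
$$(1+h+\langle w,w'\rangle)^p-1-ph-p\langle w,w'\rangle.$$
The homogeneous parts in $w$ are independent. Rescaling to $z'$ restores the Kostlan variances in degrees two and higher. In degrees zero and one it gives
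$$r'=(1+h)^{-p/2}(r+J\delta)+\beta g,\qquad J'=\sqrt{1-a^2}\,J|_{W'}+a\Gamma.\tag{7}$$
Here $g$ and $\Gamma$ are fresh independent standard Gaussians, $\beta\le Ch$, and $a^2=1-(1+h)^{1-p}\ge h/2$.

We may also enlarge $W$ by $\ell$ reserved directions. This appends independent standard Gaussian columns to $J$ and preserves the property above.

There will be $T=O(\log n)$ steps, each of length at least $\omega=n^{-A}$. Thus $\dim W\ge n+\ell/2$ throughout. By (7), each row of $J'$ is at distance at least $a$ from the span of the others, except with probability $e^{-c\ell}$. The same holds initially with $a=1$. Consequently, every Jacobian satisfies
$$\tau_1(J)\ge\omega/\sqrt{2n}.\tag{8}$$

We also need sharper spectral bounds. Fix an $n$-dimensional subspace $W_\square$ of the initial $W$. Extend each noise matrix to $\mathcal U$ with independent Gaussians, then restrict it to $W_\square$. Together with the initial Jacobian, this gives independent square Gaussian matrices $\Gamma_0,\dots,\Gamma_T$. At every step, $J$ agrees with some $\sum_iw_i\Gamma_i$, $|w|=1$, on a subspace of $W_\square$ of codimension at most $T$.

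Apply (F3), for $\ell/8\le j\le n/2$, on an $n^{-3}$-net of vectors $w$. The net has size $n^{O(T)}$, and $\|\Gamma_i\|\le3\sqrt n$ with exponentially high probability. Since $T=o(\ell)$, interlacing gives the following at every step, except with probability $e^{-c\ell}$.

- **(S1)** $\tau_j(J)\ge cj/\sqrt n$ for all $j>\ell/4$.
- **(S2)** For $\ell\le j\le n/4$, there is a $j$-dimensional subspace of $W$ on which $J$ has norm at most $Cj/\sqrt n$.

Below, $v$ denotes the normalized projection onto the current $\ker J$ of a new auxiliary Gaussian vector in $\mathcal U$. Except with probability $e^{-c\ell}$, that vector has norm at most $n$ and its projection has norm at least one.

### C.2 CORRECTING AND MIXING

At scale $K\ge\ell$, define
$$\lambda=K^2/n,\qquad R=(JJ^\top+\lambda I)^{-1},\qquad\Phi=r^\top Rr,\qquad x=\Phi n/K.$$
One round consists of three operations.

1. Take the step $\delta_0+\omega v$, where $\delta_0=-J^\top Rr$.
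2. Take the step $\sqrt{\Phi/B+\omega^2}\,v$ in the new kernel, using $\Phi$ from the start of the round.
3. Replace $K$ by $(1-\gamma)K$.

We maintain $x\le x_0$, where $x_0>0$ is a small constant. Start at $K=Dn$ with $D=(2/x_0)^{1/3}$. The invariant holds initially when $|r|^2\le2n$. Stop when $K\in[\ell,2\ell]$. The constants $B\ge1$ and $\gamma$ will be chosen after $x_0$. For small $x_0$, every step has length at most one.

Let $\bar r=r+J\delta_0=\lambda Rr$. Direct calculation gives
$$|\delta_0|^2+|\bar r|^2/\lambda=\Phi.\tag{9}$$
Use the subscript $+$ for quantities after both steps, with $\lambda$ unchanged. By (7),
$$r_+=\kappa\bar r+\beta g,\qquad0<\kappa\le1,\qquad\beta^2\le C(|\delta_0|^4+\Phi^2/B^2+\omega^4).$$
The second step does not use the intermediate residual. Hence $g$ is independent of $J_+$, given the start of the round.

*The gain from mixing.* If $\bar r\ne0$, put $e=\bar r/|\bar r|$, $b=J_+^\top e$ and $J_-=(I-ee^\top)J_+$. The Schur complement formula gives
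$$e^\top R_+e=\frac1{\lambda\,[1+b^\top(J_-^\top J_-+\lambda I)^{-1}b]}.$$
Let $j=\lfloor\min(K,n/4)\rfloor$. By (S2), the lowest $j$ eigenvalues of $J_-^\top J_-$ are at most $C\lambda$. The noise that the second step adds to $b$ is independent of $J_-$ and has variance $a^2\ge\Phi/(2B)$. The projection of $b$ onto those $j$ eigenvectors therefore has squared norm at least $a^2j/2$, except with probability $e^{-c\ell}$. It follows that
$$\bar r^\top R_+\bar r\le\frac{|\bar r|^2}{\lambda(1+c_1x/B)},\tag{10}$$
where $c_1\in(0,1]$ may depend on $D$. This is also true when $\bar r=0$.

*The cost of the new noise.* By (S1), $\operatorname{tr}R_+\le Cn/K$. Also $\ell\|R_+\|\le n/K$. For any fixed $\eta>0$, Gaussian tail bounds give
$$g^\top R_+g\le Cn/K,\qquad|g^\top R_+\bar r|\le\eta\sqrt\ell\,|R_+\bar r|,$$
except with probability $e^{-c\ell}$. The cross term in $\Phi_+$ is then at most $\beta^2n/K+\eta^2\bar r^\top R_+\bar r$. Thus
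$$\Phi_+\le\frac{(1+\eta^2)|\bar r|^2}{\lambda(1+c_1x/B)}+C_1x|\delta_0|^2+\frac{C_1x\Phi}{B^2}+\omega^2,$$
where $C_1\ge1$ depends only on $p$.

Require $C_1x_0\le1/2$, and set $B=4C_1/c_1$ and $c_2=c_1/(4B)$. Using (9), we obtain
$$\Phi_+\le\Phi(1+\eta^2-c_2x)+\omega^2.$$
After the change of scale,
$$x_{\rm new}\le(1-\gamma)^{-3}\big[x(1+\eta^2-c_2x)+n\omega^2\big].\tag{11}$$
The right side is increasing on $[0,x_0]$. Choose $\eta^2=c_2x_0/2$, and then choose $\gamma$ small enough that $(1-\gamma)^{-3}(1-c_2x_0/2)<1$. This preserves $x\le x_0$. It also gives $x_{\rm new}\le2x+2n\omega^2$. The number of rounds is $O(\log n)$, independently of $A$.

### C.3 FINAL REFINEMENT

**Reserved directions restore conditioning.** Let $S=JJ^\top$, and let $\Pi$ project onto its lowest $\lfloor\ell/4\rfloor$ eigenvectors. Append a reserved $n\times\ell$ Gaussian block $\Gamma$. By (S1) and Gaussian matrix norm bounds, except with probability $e^{-c\ell}$,
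$$|\Gamma^\top\Pi w|\ge\tfrac14\sqrt\ell\,|\Pi w|\ \text{ for all }w,\qquad\|\Gamma^\top S^{-1/2}(I-\Pi)\|\le C\sqrt{n/\ell}.$$
Therefore
$$|(I-\Pi)w|\le\frac{C\sqrt n}{\ell}|S^{1/2}w|,\qquad\tfrac14\sqrt\ell\,|\Pi w|\le|\Gamma^\top w|+C\sqrt{n/\ell}\,|S^{1/2}w|.$$
Together with (S1), these inequalities show that the enlarged Jacobian satisfies
$$\|(JJ^\top)^{-1}\|\le Cn/\ell^2,\qquad\operatorname{tr}(JJ^\top)^{-1}\le Cn/\ell.\tag{12}$$

**Newton steps.** Append one block and redefine $x=(n/\ell)\,r^\top(JJ^\top)^{-1}r$. Since the last $\lambda$ is at most $4\ell^2/n$, (12) shows that this multiplies the previous $x$ by at most a constant $C_2$.

Now repeatedly take the step $-J^+r+\omega v$ and append another block. By (7), the new residual is pure Gaussian noise, independent of the new Jacobian. Equation (12) and a Gaussian tail bound give
$$x_{\rm new}\le C_3x^2+\omega^2,$$
except with probability $e^{-c\ell}$. The constants $C_2,C_3\ge1$ depend only on $p$, so we may also require $C_2C_3x_0\le1/4$. After a fixed number $O(\log\log n)$ of steps, $x\le2\omega^2$. We use $O(\ell\log\log n)$ reserved directions, which fit in $\mathcal U$.

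**Proof of Proposition C.** The last bound on $x$, together with (12), gives property 1. If the initial residual is zero, the recursions keep $x\le n^C\omega^2$ throughout. Summing the step lengths gives property 2.

For property 3, represent $W$ by its orthogonal projector. Each step consists of polynomial evaluations, matrix products, inversions, normalizations and a square root. On good runs, all norms are polynomially bounded. All denominators are bounded below by $n^{-O(1)}$, by (8), the choice of $v$, and $|\delta|\ge\omega$. The identity $N^{-1}-N'^{-1}=N^{-1}(N'-N)N'^{-1}$ then shows that one step multiplies the discrepancy between two good runs by at most $n^{O(1)}$. There are $O(\log n)$ steps. □

### C.4 PROOF OF THEOREM 2

**The branch.** Choose $E$ to contain $z_0$. Every input $(F_s,z_0)$ is admissible. Fix a large $A$, and run the map of Proposition C with shared auxiliary randomness on a grid in $[0,1]$ of mesh $\exp(-C'\log^2n)$. Since $\ell/\log^2n\to\infty$, all runs are good with probability at least $1-\exp(-\log^2n)$. For large $C'$, consecutive outputs are within $n^{-A}$ of each other.

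By property 2, the first output is within $n^{C-A}$ of $z_0$. Replace it by $z_0$ and interpolate along geodesics. This gives a continuous curve $w(s)$ with
$$w(0)=z_0,\qquad|F_s(w(s))|\le n^{C-A},\qquad\tau_1(DF_s(w(s)))\ge1/(2n).$$

For each $s$, run gradient flow of $\frac12|F_s|^2$ from $w(s)$. As long as $\tau_1\ge1/(4n)$, the residual decays exponentially and the distance travelled is at most $4n^{1+C-A}$. For large $A$, the derivative bounds show that $\tau_1$ never falls below this level. The flows therefore converge uniformly in $s$. Their limits form a complete branch starting at $z_0$, which proves (a).

**The giant component.** Fix $z'\ne\pm z$, condition on $F(z)=F(z')=0$, and let $E=\operatorname{span}(z,z')$. The conditioned system is admissible at every point of the geodesic from $z$ to $z'$. Apply the preceding construction along this geodesic, with the system fixed, using property 2 at both ends. With conditional probability at least $1-\exp(-\log^2n)$, it joins $z$ to $z'$ inside $Z(F)$.

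Let $Y=\mu(Z(F))$. The pair version of (2) gives
$$\mathbb E\,(\mu\otimes\mu)\{\text{pairs in different components}\}\le e^{-\log^2n}\,\mathbb EY^2.$$
Moreover, $\mathbb EY^2/(\mathbb EY)^2$ is the mean of $(1-q^{2p})^{-n/2}$ over the overlap $q$ of two uniform points. Since $1-q^{2p}\ge(1-q^2)(1+q^2)$ and $n\le d-2$,
$$(1-q^2)^{(d-2)/2}(1-q^{2p})^{-n/2}\le(1+q^2)^{-(d-2)/2}.$$
Dominated convergence in $q\sqrt d$ shows that the ratio tends to one. Hence $Y/\mathbb EY\to1$ in probability.

Let $m_i$ be the normalized masses of the components. By Markov's inequality, $1-\sum_im_i^2\le\exp(-\frac12\log^2n)$ with probability tending to one. Since $\max_im_i\ge\sum_im_i^2$, this proves (b). □
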